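# The Sharp Price of Locality in Gaussianization: Accuracy $\varepsilon$ Takes $\varepsilon^{-(d-1)}$ Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussianization builds a deep normalizing flow without backpropagation: each layer draws a random basis and makes the marginals in that basis Gaussian. The method is known to converge, but the rates proved for its iterates require Gaussian inputs. This paper determines the worst-case exponent for general inputs in every fixed dimension $d\ge3$. On the convergence side, we prove a sharp transport inequality for the sliced relative entropy. It implies that, for every input of finite relative entropy, the expected number of layers with Wasserstein error above $\varepsilon$ is $O(\varepsilon^{-(d-1)})$, with a logarithmic loss when $d=3$. On the capacity side, we exhibit a smooth input, chosen independently of the rotations, that the exact algorithm leaves almost unchanged for $\Omega\big((\varepsilon\sqrt{\log(1/\varepsilon)})^{-(d-1)}\big)$ layers. The main step shows that the drift passed from layer to layer cannot amplify itself over this horizon.

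## 1 Introduction

A normalizing flow maps data to a standard Gaussian through invertible layers, which are usually trained jointly. Gaussianization [2, 3, 4] fits each layer in closed form to the output of the previous one, so no information travels backward. This makes layers cheap, but many of them are needed in practice [6, 7]. Draxler et al. [7] and Thurin et al. [8] quantified the convergence when the input is itself Gaussian. The rate for non-Gaussian inputs, which are the inputs the method is meant for, has remained open.

We study the population algorithm. Let $\gamma$ and $\gamma_1$ be the standard Gaussian laws on $\mathbb R^d$ and $\mathbb R$, and let $\Phi$ be the distribution function of $\gamma_1$. For $X\sim\mu$ and a unit vector $\theta$, write $\mu^\theta$ for the law of $\theta\cdot X$. Layer $\ell=0,1,\dots$ draws an independent Haar-distributed orthonormal basis $\theta_{\ell,1},\dots,\theta_{\ell,d}$ and sets

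$$
T_\ell(x)=\sum_{i=1}^d\Phi^{-1}\big(F_{\ell,i}(\theta_{\ell,i}\cdot x)\big)\,\theta_{\ell,i},\qquad \mu_{\ell+1}=(T_\ell)_\#\mu_\ell, \tag{1}
$$

where $F_{\ell,i}$ is the distribution function of $\mu_\ell^{\theta_{\ell,i}}$. Up to a rotation of the output, this is rotation-based iterative Gaussianization [3]. It is also iterative distribution transfer [4] with a Gaussian target. We measure its cost in the Wasserstein distance $W_p$ by

$$
N_p(\varepsilon):=\#\{\ell\ge0: W_p(\mu_\ell,\gamma)>\varepsilon\}.
$$

The first depth that reaches accuracy $\varepsilon$ is at most $N_p(\varepsilon)$.

### 1.1 Main Results

> **Q)** *How many locally trained layers are needed to Gaussianize a general input to accuracy $\varepsilon$?*

For $d\ge4$ and small $\varepsilon$, we prove

$$
\frac{c_d\,\varepsilon^{-(d-1)}}{\log^{(d-1)/2}(1/\varepsilon)}\ \le\ \sup_{\mathrm{KL}(\mu_0\|\gamma)\le1}\mathbb E\,N_1(\varepsilon)\ \le\ C_d\,\varepsilon^{-(d-1)}. \tag{2}
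$$

Up to logarithms, the same holds for $d=3$, and for $N_2$ when $d\ge5$. There are two parts.

**R1) Convergence analysis: a sliced transport inequality.** A layer lowers the relative entropy, on average, by $d$ times the relative entropy of a random marginal. We show that the latter is at least $c\,\varepsilon^{d-1}$ whenever $W_1(\mu,\gamma)>\varepsilon$ and $d\ge4$ (Theorem 2.2). The inequality needs no density bounds, so nothing has to be propagated along the trajectory (Theorem 2.3).

**R2) Capacity analysis: a mode that stays hidden.** A wave of frequency $\omega$ is visible in only about an $\omega^{-(d-1)}$ fraction of directions. This alone gives no lower bound, because every layer moves the data slightly and could expose the wave to later layers. We prove that this feedback has gain below one (Theorem 3.1), which gives the matching bound (Corollary 3.2).

The approach is adapted from the analysis of the Forward-Forward algorithm by Wu, Liu and Chen [1]. They treat a local layer as an autonomous random map, linearize the product of such maps near a fixed point, and count the directions that local signals can reach. They also single out the drift of each layer's input as the cost of locality. Here the base point is an almost invisible perturbation of $\gamma$, the count is Lemma A.3(c), and the drift is the bilinear term in (11). No theorem of [1] is used.

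### 1.2 Related Work

**Gaussianization.** The method descends from projection pursuit [13] and was developed by Chen and Gopinath [2]. Qualitative convergence and universality are studied in [2, 3, 4, 5, 6]. The entropy decrement in Lemma 2.1 comes from this literature.

**Convergence rates.** Draxler et al. [7] show that Gaussian inputs need $\Omega(d)$ layers. Thurin et al. [8] prove rates for Gaussian and elliptical laws with decreasing step sizes. They identify the propagation of density bounds as the obstacle to general inputs. For the continuous-time flow that averages over all directions, Cozzi and Santambrogio [9] prove that the squared sliced Wasserstein distance to $\gamma$ is $O(1/t)$. To our knowledge, the exponent in (2) was not known from either side.

**Sliced distances.** On compact sets, $W_1$ is bounded by the power $1/(d+1)$ of its sliced version [5], later improved to $1/d$ [10]. For the max-sliced distance the power is $2/(d+2)$ [11]; see also [12]. Combined with a $1/t$ bound on the squared sliced distance, even the last power would give only $\varepsilon^{-(d+2)}$. We reach $d-1$ by working with entropy directly.

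**Theoretical connections.** The gain of $(d-1)/2$ derivatives from averaging over directions is classical for the Radon transform [14]. The exponent $1/(d-1)$ also governs approximation by sums of ridge functions [15], but those results do not cover compositions. Hiding non-Gaussian structure in one direction is a standard device in statistical-query lower bounds [16]. Such bounds allow adversarial query errors, so they do not apply to the exact iteration (1).

## 2 Convergence Fundamentals of Gaussianization

Throughout, $d\ge3$, and $c,C>0$ depend only on $d$ unless stated otherwise. We identify measures with their densities. The symbol $\mathbb E_\theta$ averages over the unit sphere, and $\|\cdot\|_\gamma$ is the $L^2(\gamma)$ norm. The spaces $L^p$ and the Sobolev spaces $H^j$ refer to Lebesgue measure.

**Assumption 1 (Finite initial loss).** $D_0:=\mathrm{KL}(\mu_0\|\gamma)<\infty$.

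Define the *sliced relative entropy* by $\mathcal S(\mu):=\mathbb E_\theta\,\mathrm{KL}(\mu^\theta\|\gamma_1)$.

**Lemma 2.1 (Entropy decrement).** *Under Assumption 1,*
$$
\mathrm{KL}(\mu_{\ell+1}\|\gamma)\le \mathrm{KL}(\mu_\ell\|\gamma)-\sum_i\mathrm{KL}(\mu_\ell^{\theta_{\ell,i}}\|\gamma_1).
$$
*Consequently, $\sum_{\ell\ge0}\mathbb E\,\mathcal S(\mu_\ell)\le D_0/d$.*

The proof is in Appendix A.1. To obtain a rate, we need a Łojasiewicz-type inequality saying that a small decrement forces a small error.

**Theorem 2.2 (Sliced transport–entropy inequality).** *Let $\mu$ be a probability measure and $\varepsilon\in(0,1/2]$. If $\mathcal S(\mu)\le\varepsilon^{d-1}$, then:*

*(a) $W_1(\mu,\gamma)\le C\varepsilon$ for $d\ge4$, and $W_1(\mu,\gamma)\le C\varepsilon\log^4(1/\varepsilon)$ for $d=3$;*

*(b) $W_2(\mu,\gamma)\le C\varepsilon\log^{(d+3)/2}(1/\varepsilon)$ for $d\ge5$.*

The proof is in Appendix B.1. A marginal with relative entropy $\delta$ differs from $\gamma_1$ by an $L^2$ part of size $\sqrt\delta$ and an $L^1$ part of size $\delta$. Reconstructing $\mu$ at scale $\varepsilon$ amplifies these parts by $\varepsilon^{-(d-1)/2}$ and $\varepsilon^{-(d-1)}$, respectively. Both become critical at the same value $\delta=\varepsilon^{d-1}$.

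**Theorem 2.3 (Multi-layer convergence).** *Under Assumption 1, for $d\ge4$ and $\varepsilon\in(0,1/2]$,*
$$
\mathbb E\,N_1(\varepsilon)\le CD_0\,\varepsilon^{-(d-1)}.
$$
*With an extra factor $\log^C(1/\varepsilon)$, this also holds for $N_1$ when $d=3$, and for $N_2$ when $d\ge5$.*

The proof is in Appendix B.2. In particular, if $d\ge4$ and $\ell$ is uniform on $\{0,\dots,L-1\}$, then $W_1(\mu_\ell,\gamma)>\varepsilon$ with probability at most $CD_0\varepsilon^{1-d}/L$. The theorem also covers every rule for choosing bases whose expected decrement is at least that of a Haar basis. Choosing the best basis, as in [2], is one such rule.

## 3 Why Local Layers Cannot Converge Faster

Fix a unit vector $u$, an amplitude $a\in(0,1/2]$ and a frequency $\omega\ge1$. Define

$$
f(x)=a\sin(\omega\,u\cdot x)\,e^{-2|x|^2},\qquad \mu_0=(1+f)\gamma. \tag{3}
$$

Since $f$ is odd, $\mu_0$ is a probability density. It lies within a factor two of $\gamma$, and $D_0\le\|f\|_\gamma^2\le1$. A Gaussian integral over $\theta^\perp$ gives

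$$
\big|\mathbb E_\gamma[f\mid\theta\cdot x]\big|\le\exp\big(-\omega^2(1-(u\cdot\theta)^2)/10\big). \tag{4}
$$

Hence $\mathcal S(\mu_0)\le C\omega^{1-d}$, while testing against $f$ gives $W_1(\mu_0,\gamma)\ge ca/\omega$. The exponent in Theorem 2.2 is therefore optimal.

**The moving target.** Optimality for the dynamics is harder. The marginals in (4) are close to Gaussian but not equal to it, so each layer moves the data. This changes the marginals that the next layer sees. A step-by-step error bound grows exponentially with depth, whereas the right side of (4) is never below $e^{-\omega^2}$. Such a bound is lost after about $\omega^2$ layers, and we need nearly $\omega^{d-1}$.

Write $\mathrm{Hel}(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_{L^2}$ for the Hellinger distance.

**Theorem 3.1 (Persistence of a hidden mode).** *There is $a_0=a_0(d)\in(0,1/2]$ with the following property. For every $m\ge1$ there are $K$ and $L_0$, depending on $d$ and $m$, such that if*
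$$
L\ge L_0,\qquad a\le a_0,\qquad \omega=KL^{1/(d-1)}\sqrt{\log L},
$$
*then the iteration (1) started from (3) satisfies*
$$
\mathbb P\Big(\max_{\ell\le L}\mathrm{Hel}(\mu_\ell,\mu_0)\le L^{-m}\Big)\ge0.9.
$$

The proof is in Appendix B.3. It bounds the activity of all layers at once. Their total activity is at most the likelihood gained by the flow, and that gain is at most the correlation of the learned density with $f$. The linear part of this correlation is negligible by (4). After averaging over bases, the quadratic part is at most $Ca$ times the activity. For small $a$, the activity must then be negligible too.

**Corollary 3.2 (Depth lower bound).** *For every large $L$ there is an input with $D_0\le1$ such that, with probability at least $0.9$, all $\ell\le L$ satisfy*
$$
W_1(\mu_\ell,\gamma)\ge \frac{c\,L^{-1/(d-1)}}{\sqrt{\log L}}\qquad\text{and}\qquad \mathrm{KL}(\mu_\ell\|\gamma)\ge c.
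$$
*In particular, the lower bound in (2) holds, even for the first depth that reaches accuracy $\varepsilon$.*

*Moreover, for each integer $s\ge1$ there is an input with $\|\mu_0/\gamma\|_{C^s}\le C_{d,s}$ whose total variation error stays above $c_{d,s}L^{-s/(d-1)}(\log L)^{-s/2}$, with the same probability.*

The proof is in Appendix B.4. Since $W_2\ge W_1$, the lower bound applies to $N_2$ as well. The corollary also shows that no uniform rate in relative entropy exists on the class $D_0\le1$, even when $d=3$.

## 4 Conclusions and Limitations

In every fixed dimension $d\ge3$, Gaussianization with random rotations has worst-case depth $\varepsilon^{-(d-1)}$ in $W_1$, up to logarithms. Both bounds reflect one fact: a random local layer sees structure at scale $\varepsilon$ with probability about $\varepsilon^{d-1}$.

**Limitations.** The results concern exact marginals, and the constants depend on $d$. The upper bound counts inaccurate layers, so it controls the best layer and a random layer but not a prescribed last one. The lower bound is for Haar bases, and its input depends on the target accuracy. A logarithmic gap remains, and we do not settle $d=2$, or $W_2$ for $d\in\{3,4\}$.

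# Supplementary Material

## A Useful Lemmas and Their Proofs

Let $\mathcal L=\Delta-x\cdot\nabla$ be the Ornstein–Uhlenbeck generator and $P_t$ its semigroup. On mean-zero functions in $L^2(\gamma)$, the operator $\mathcal L$ is invertible and $\|\nabla\mathcal L^{-1}g\|_\gamma\le\|g\|_\gamma$. We write
$$
\hat\alpha(\xi)=\int e^{-i\xi\cdot x}\alpha(x)\,dx,\qquad \|\zeta\|_*=\sup|\zeta|+\sup_{x\ne y}\frac{|\zeta(x)-\zeta(y)|}{|x-y|^{1/2}}.
$$

### A.1 Proof of Lemma 2.1

Let $\pi$ be the product of the marginals of $\mu_\ell$ in the basis of layer $\ell$. The chain rule gives
$$
\mathrm{KL}(\mu_\ell\|\gamma)=\mathrm{KL}(\mu_\ell\|\pi)+\sum_i\mathrm{KL}(\mu_\ell^{\theta_{\ell,i}}\|\gamma_1).
$$
Since $(T_\ell)_\#\pi=\gamma$, data processing gives $\mathrm{KL}(\mu_{\ell+1}\|\gamma)\le\mathrm{KL}(\mu_\ell\|\pi)$. Each $\theta_{\ell,i}$ is uniform and independent of $\mu_\ell$. Take expectations and telescope. ∎

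### A.2 Hellinger linearization

We use the following standard facts. The distance $\mathrm{Hel}$ does not increase under pushforward. Its square is subadditive over products and is at most $\mathrm{KL}$. Also, $\|\nu-\nu'\|_{L^1}\le2\,\mathrm{Hel}(\nu,\nu')$.

**Lemma A.1.** *(a) If $e=\mathrm{Hel}(\nu,\nu')$, then*
$$
\Big|\int G\,d(\nu'-\nu)\Big|\le2e\|G\|_{L^2(\nu)}+e^2\|G\|_\infty.
$$
*(b) In any dimension, let $e=\mathrm{Hel}(\nu,\gamma)$ and define $\mathrm{lin}(\nu):=2(\sqrt{\nu/\gamma}-1)+e^2$. This function has $\gamma$-mean zero, and*
$$
\|\mathrm{lin}(\nu)\|_\gamma\le2e,\qquad\|\nu-(1+\mathrm{lin}(\nu))\gamma\|_{L^1}\le2e^2.
$$

*Proof.* For (a), write $\nu'-\nu=2\sqrt\nu(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2$. For (b), put $\eta=\sqrt{\nu/\gamma}-1$. Then $\|\eta\|_\gamma=e$ and $2\int\eta\,d\gamma=-e^2$, so $\mathrm{lin}(\nu)$ is the centered version of $2\eta$. The remainder is $(\eta^2-e^2)\gamma$. ∎

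### A.3 Perturbation bounds for one layer

**Lemma A.2.** *Let $\nu$ have an a.e. positive density. Let $T$ be the layer (1) fitted to $\nu$ in a basis $(\theta_i)$, and let $\pi=(T^{-1})_\#\gamma$ be the product of the marginals. Put*
$$
\delta=\sum_i\mathrm{Hel}^2(\nu^{\theta_i},\gamma_1),\qquad h(x)=\sum_i\mathrm{lin}(\nu^{\theta_i})(\theta_i\cdot x),\qquad v=\nabla\mathcal L^{-1}h.
$$
*With $f$ and $\mu_0$ as in (3):*

*(a) $\mathrm{Hel}(\pi,\gamma)\le\sqrt\delta$, $\ \|h\|_\gamma\le2\sqrt\delta$, and $\|\pi-(1+h)\gamma\|_{L^1}\le C\delta$;*

*(b) $\|\zeta\circ T^{\pm1}-\zeta\|_\gamma\le C\delta^{1/8}\|\zeta\|_*$;*

*(c) $\|f\circ T^{-1}-f+\nabla f\cdot v\|_\infty\le C\omega^2\delta^{3/4}$ and $\|\nabla f\cdot v\|_*\le C\omega^2\sqrt\delta$;*

*(d) $\mathrm{Hel}(T_\#\mu_0,\mu_0)\le C\omega\sqrt\delta$.*

*Proof.* Use coordinates $x_i=\theta_i\cdot x$, write $h_i=\mathrm{lin}(\nu^{\theta_i})$, and note that $\delta\le2d$.

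(a) The first two claims follow from subadditivity and from the orthogonality of the functions $h_i(x_i)$. For the third, expand $\pi/\gamma=\prod_i(1+p_i(x_i))$, where $\|p_i\|_{L^1(\gamma_1)}\le2\sqrt\delta$. Terms with at least two factors $p_i$ have total $L^1(\gamma)$ norm at most $C\delta$. Lemma A.1(b) handles the linear terms.

(b) In the coordinates $y_i=\Phi(x_i)$, the layer acts by $y_i\mapsto F_i(\Phi^{-1}(y_i))$. Since $\|F_i-\Phi\|_\infty\le\sqrt\delta$, both $T$ and $T^{-1}$ move each $y_i$ by at most $\sqrt\delta$. We may assume $\delta\le1$. Outside a set of $\gamma$-measure $C\delta^{1/4}$, all $y_i$ lie in $[2\delta^{1/4},1-2\delta^{1/4}]$. There, the bound $(\Phi^{-1})'(y)\le C/\min(y,1-y)$ gives $|T^{\pm1}x-x|\le C\delta^{1/4}$. Use the Hölder bound on $\zeta$ there and the supremum bound elsewhere.

(c) Let $\Psi_i(y)=\int_{-\infty}^{\Phi^{-1}(y)}h_i\,d\gamma_1$. Then $v_i(x)=\Psi_i(y_i)/\gamma_1(x_i)$, and Cauchy–Schwarz gives
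$$
|\Psi_i|\le2\sqrt\delta,\qquad|\Psi_i(y)-\Psi_i(y')|\le2\sqrt\delta\,|y-y'|^{1/2}.
$$
By Lemma A.1(b), $T$ acts by $y_i\mapsto y_i+\Psi_i(y_i)+O(\delta)$. Hence $T^{-1}$ acts by $y_i\mapsto y_i-\Psi_i(y_i)+O(\delta^{3/4})$.

As a function of $y\in(0,1)^d$, $f$ has first derivatives at most $C\omega$ and second derivatives at most $C\omega^2$. Indeed, $\partial_{y_i}=\gamma_1(x_i)^{-1}\partial_{x_i}$, and the envelope $e^{-2|x|^2}$ absorbs two such factors and any polynomial. Taylor's formula gives the first claim, because $\nabla f\cdot v=\sum_i(\partial_{y_i}f)\Psi_i(y_i)$. The same expression gives the second claim, since $\Phi$ is Lipschitz.

(d) We have $T_\#\mu_0=(1+f\circ T^{-1})\,T_\#\gamma$. Moreover, $\mathrm{Hel}(T_\#\gamma,\gamma)=\mathrm{Hel}(\gamma,\pi)\le\sqrt\delta$, and $\|f\circ T^{-1}-f\|_\infty\le C\omega\sqrt\delta$ by the derivative bound in (c). Since $|f|\le1/2$, the claim follows. ∎

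### A.4 Fourier estimates

For $\alpha=\gamma g$, with $g\in L^2(\gamma)$ of mean zero, define
$$
\mathcal R\alpha:=\gamma\,\mathcal L^{-1}g,\qquad \|\alpha\|_\flat^2:=\mathbb E_\theta\int_0^\infty|\hat\alpha(s\theta)|^2\,\frac{(1+s)^{d-1}}{s^2}\,ds.
$$

**Lemma A.3.** *(a) We have $|\hat\alpha(\xi)|\le|\xi|\,\|g\|_\gamma$, and for every $\theta$,*
$$
\int_0^\infty|\hat\alpha(s\theta)|^2(1+s^{-2})\,ds\le C\|g\|_\gamma^2.
$$
*(b) We have $\|\mathcal R\alpha\|_{H^1}\le C\|\alpha\|_\flat$, and for $0\le j\le d$,*
$$
\|\mathcal R\alpha\|_{H^{j+2}}\le C\big(\|\alpha\|_{H^j}+\|g\|_\gamma\big).
$$
*(c) If $g(x)=\mathbb E_\theta\,g_\theta(\theta\cdot x)$, then $\|\gamma g\|^2_{H^{(d-1)/2}}\le C\,\mathbb E_\theta\|g_\theta\|_{\gamma_1}^2$.*

*Proof.* (a) The first bound follows from $\hat\alpha(0)=0$ and $|e^{-i\xi\cdot x}-1|\le|\xi\cdot x|$. It covers the range $s\le1$ of the integral. For $s\ge1$, apply Plancherel's theorem to $\gamma_1\mathbb E_\gamma[g\mid\theta\cdot x]$, whose transform is $\hat\alpha(s\theta)$.

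(b) Let $\beta=\mathcal R\alpha$. Then $\alpha=\Delta\beta+\mathrm{div}(x\beta)$, so $\hat\alpha=-|\xi|^2\hat\beta-\xi\cdot\nabla\hat\beta$. Both transforms are smooth and vanish at the origin. Solving along a ray gives
$$
\hat\beta(s\theta)=-\int_0^se^{(t^2-s^2)/2}\,\hat\alpha(t\theta)\,\frac{dt}t.
$$
For $n\ge0$ we have
$$
\int_0^se^{(t^2-s^2)/2}dt\le \frac C{1+s},\qquad \int_t^\infty(1+s)^{n+1}e^{(t^2-s^2)/2}ds\le C_n(1+t)^n.
$$
Cauchy–Schwarz and Fubini therefore give
$$
\int_0^\infty|\hat\beta(s\theta)|^2(1+s)^{n+2}ds\le C_n\int_0^\infty|\hat\alpha(t\theta)|^2\frac{(1+t)^n}{t^2}dt.
$$
Average over $\theta$. The choice $n=d-1$ gives the first claim. The choice $n=2j+d+1$, with (a) applied on $t\le1$, gives the second.

(c) Let $G_\theta=\widehat{\gamma_1g_\theta}$ and $\xi_\perp=\xi-(\theta\cdot\xi)\theta$. Then $\widehat{\gamma g}(\xi)=\mathbb E_\theta[G_\theta(\theta\cdot\xi)e^{-|\xi_\perp|^2/2}]$. Since $\mathbb P_\theta(|\xi_\perp|\le t)\le C(t/|\xi|)^{d-1}$, we have $\mathbb E_\theta e^{-|\xi_\perp|^2/2}\le C(1+|\xi|)^{1-d}$. By Cauchy–Schwarz,
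$$
(1+|\xi|)^{d-1}|\widehat{\gamma g}(\xi)|^2\le C\,\mathbb E_\theta\big[|G_\theta(\theta\cdot\xi)|^2e^{-|\xi_\perp|^2/2}\big].
$$
Integrate over $\xi$ and apply Plancherel's theorem to $G_\theta$. ∎

## B Full Proofs

### B.1 Proof of Theorem 2.2 (Sliced Transport–Entropy Inequality)

Put $\delta=\varepsilon^{d-1}$. For $t\in(0,1]$, define
$$
V(t)=\int(1+|x|^2)\,|P_t\mu-\gamma|\,dx,\qquad\lambda_t=(\varepsilon^2/t)^{(d-1)/2}.
$$

**Step 1: Tails.** For $r\ge0$, let $G(s)=\frac14(1+s^2)\mathbf 1_{|s|\ge r/2}$. If $|x|\ge r$, then $\mathbb E_\theta G(\theta\cdot x)\ge c(1+|x|^2)$. The variational formula for entropy gives
$$
\int G\,d\nu^\theta\le\mathrm{KL}(\nu^\theta\|\gamma_1)+\int(e^G-1)\,d\gamma_1.
$$
Thus every $\nu$ with $\mathcal S(\nu)\le\delta$ satisfies
$$
\int_{|x|\ge r}(1+|x|^2)\,d\nu\le C(\delta+e^{-cr^2}). \tag{5}
$$
This applies to $\mu$, to $\gamma$ and, by data processing, to $P_t\mu$. In particular, $\mu$ has second moment at most $C$, and $V(t)\le C$.

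**Step 2: Reconstruction from marginals.** By Lemma A.1(b), $\mu^\theta-\gamma_1=p_\theta+q_\theta$, where $p_\theta=\gamma_1\mathrm{lin}(\mu^\theta)$ and
$$
\mathbb E_\theta\|p_\theta\|_{L^2}^2\le4\delta,\qquad\mathbb E_\theta\|q_\theta\|_{L^1}\le2\delta.
$$
Let $g_\sigma$ be the $N(0,\sigma^2I)$ density, and define $\kappa_\sigma$ on $\mathbb R$ by $\hat\kappa_\sigma(s)=|s|^{d-1}e^{-\sigma^2s^2/2}$. Since $\hat\kappa_1\in H^1$, we have $\kappa_1\in L^1$, and scaling gives $\|\kappa_\sigma\|_{L^1}=C\sigma^{1-d}$. Fourier inversion in polar coordinates yields
$$
((\mu-\gamma)*g_\sigma)(x)=c_d\,\mathbb E_\theta(p_\theta*\kappa_\sigma)(\theta\cdot x)+c_d\,\mathbb E_\theta(q_\theta*\kappa_\sigma)(\theta\cdot x).
$$
The first term has transform $\hat p_\theta(s)e^{-\sigma^2s^2/2}$ at $s\theta$. Its squared $L^2$ norm is therefore
$$
C\,\mathbb E_\theta\int_0^\infty|\hat p_\theta(s)|^2e^{-\sigma^2s^2}s^{d-1}ds\le C\sigma^{1-d}\delta.
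$$
The second term has $L^1$ norm at most $Cr^{d-1}\sigma^{1-d}\delta$ on the ball of radius $r$.

Now $P_t\mu-\gamma$ is the image of $(\mu-\gamma)*g_\sigma$ under $x\mapsto e^{-t}x$, where $\sigma^2=e^{2t}-1\asymp t$. For $t\in[\varepsilon^2,1]$ we have $\delta\le\lambda_t\le1$. Together with (5), this gives $V(t)\le Cr^{d+2}\sqrt{\lambda_t}+Ce^{-cr^2}$ for $r\ge1$. Taking $r^2=C\log(e/\lambda_t)$, we obtain
$$
V(t)\le C\sqrt{\lambda_t}\,\log^d(e/\lambda_t),\qquad\varepsilon^2\le t\le1. \tag{6}
$$

**Step 3: Part (a).** Let $\zeta$ be smooth and 1-Lipschitz. Mehler's formula gives $|\nabla P_t\zeta|\le e^{-t}$ and $\|\nabla^2P_t\zeta\|\le Ct^{-1/2}$. Hence $|\mathcal LP_t\zeta|\le Ct^{-1/2}(1+|x|^2)$ for $t\le1$. Integrate the identity
$$
\zeta=P_2\zeta-2\int_0^1P_t\mathcal LP_t\zeta\,dt
$$
against $\mu-\gamma$, and take the supremum over $\zeta$. With (6) and the substitution $t=\varepsilon^2y^2$,
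$$
(1-e^{-2})W_1(\mu,\gamma)\le C\int_0^1\frac{V(t)}{\sqrt t}dt\le C\varepsilon+C\varepsilon\int_1^{1/\varepsilon}y^{-(d-1)/2}\log^d(ey)\,dy.
$$
The last integral is bounded when $d\ge4$, and is $O(\log^4(1/\varepsilon))$ when $d=3$.

**Step 4: Part (b).** The density of $P_t\mu$ is at most $Ct^{-d/2}$, and $y\log y-y+1\le|y-1|\log(e+y)$ for $y\ge0$. For $d\ge5$ and $t\in[\varepsilon^2,1]$, we also have $\sqrt{\lambda_t}\le\varepsilon^2/t$. Therefore
$$
\mathrm{KL}(P_t\mu\|\gamma)\le C\log(e/t)\,V(t)\le C\,\frac{\varepsilon^2}t\log^{d+1}(1/\varepsilon).
$$
Along the Ornstein–Uhlenbeck flow, the $W_2$ speed is at most the square root of the relative Fisher information, which equals $-\frac d{dt}\mathrm{KL}(P_t\mu\|\gamma)$ [17]. By Cauchy–Schwarz,
$$
W_2^2(P_t\mu,P_{2t}\mu)\le t\,\mathrm{KL}(P_t\mu\|\gamma)\le C\varepsilon^2\log^{d+1}(1/\varepsilon).
$$
Double $t$ from $\varepsilon^2$ until it lies in $[1/2,1]$, which takes $O(\log(1/\varepsilon))$ steps. At that time use Talagrand's inequality $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$ [18]. Finally, the natural coupling gives $W_2(\mu,P_{\varepsilon^2}\mu)\le C\varepsilon$. The triangle inequality proves (b). ∎

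### B.2 Proof of Theorem 2.3 (Multi-Layer Convergence)

Let $d\ge4$. By Theorem 2.2(a), $W_1(\mu_\ell,\gamma)>\varepsilon$ implies $\mathcal S(\mu_\ell)>c\varepsilon^{d-1}$. Hence $N_1(\varepsilon)\le C\varepsilon^{1-d}\sum_\ell\mathcal S(\mu_\ell)$, and Lemma 2.1 applies. In the other two cases, apply Theorem 2.2 with $c\varepsilon/\log^C(1/\varepsilon)$ in place of $\varepsilon$. ∎

### B.3 Proof of Theorem 3.1 (Persistence of a Hidden Mode)

**Step 0: Parameters.** Define the cap
$$
\mathcal C=\{\theta:1-(u\cdot\theta)^2<c_0L^{-2/(d-1)}\}.
$$
Choose $c_0=c_0(d)$ so that a Haar basis meets $\mathcal C$ with probability at most $1/(20L)$. Put $z=L^{-M}$, where $M\ge1$ is fixed in Step 7, and put $k=\omega/4$. Given $M$, choose $K$ so large that (4) gives
$$
\big|\mathbb E_\gamma[f\mid\theta\cdot x]\big|\le z^2\qquad(\theta\notin\mathcal C). \tag{7}
$$
Then take $L$ so large that $\omega\le L$ and $k^{d-1}\ge L$. We may enlarge $L_0$ again below.

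The symbol $\Lambda$ denotes a deterministic quantity of the form $CL^C$, which may change from line to line. The symbol $\mathfrak n$ denotes $\Lambda z^{1+1/(4d)}$. The constants $C$ never depend on $M$, $K$ or $a$.

**Step 1: The stopped network.** Let $\mathcal F_\ell$ be generated by the bases of layers $0,\dots,\ell-1$. We define a stopped network recursively. Put
$$
\delta_{\ell,\theta}=\mathrm{Hel}^2(\mu_\ell^\theta,\gamma_1),\qquad h_{\ell,\theta}=\mathrm{lin}(\mu^\theta_\ell),\qquad\Delta_n=\sum_{\ell<n}\delta_\ell.
$$
Let $I_\ell$ be the indicator that $\Delta_\ell\le z$ and that no earlier basis met $\mathcal C$. It is $\mathcal F_\ell$-measurable. Call layer $\ell$ *active* if $I_\ell=1$ and its own basis avoids $\mathcal C$.

An active layer uses (1), and $\delta_\ell,h_\ell,v_\ell,\pi_\ell$ are the quantities of Lemma A.2 for $\nu=\mu_\ell$. An inactive layer has $T_\ell=\mathrm{id}$, $\pi_\ell=\gamma$, and $\delta_\ell,h_\ell,v_\ell$ equal to zero. From now on, $\mu_\ell$ refers to this network and all indices are at most $L$. By induction every $\mu_\ell$ is equivalent to $\gamma$, so every $T_\ell$ is a homeomorphism.

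Lemma A.2(d) and the triangle inequality give
$$
\mathrm{Hel}(\mu_n,\mu_0)\le C\omega\sum_{\ell<n}\sqrt{\delta_\ell}\le C\omega\sqrt{L\Delta_n}. \tag{8}
$$
If $I_\ell=1$ and $\theta\notin\mathcal C$, then (7) and (8) give $\delta_{\ell,\theta}\le\Lambda z$. Thus $\delta_\ell\le\Lambda z$ for every $\ell$, and $\mathrm{Hel}(\mu_n,\mu_0)\le\Lambda\sqrt z$ for every $n$.

Define
$$
H_n=\sum_{\ell<n}h_\ell,\qquad U_n=\sum_{\ell<n}v_\ell,\qquad\rho_{j,n}=(T_j^{-1}\circ\dots\circ T_{n-1}^{-1})_\#\gamma,
$$
with $\rho_{n,n}=\gamma$. The measure $\rho_n:=\rho_{0,n}$ is the density learned by the first $n$ layers. Since $\mathrm{Hel}(\rho_{j,n},\gamma)\le\mathrm{Hel}(\rho_{j+1,n},\gamma)+\mathrm{Hel}(\pi_j,\gamma)$, Lemma A.2(a) shows that $\mathrm{Hel}(\rho_{j,n},\gamma)$, $\|H_n\|_\gamma$ and $\|U_n\|_\gamma$ are all at most $\Lambda\sqrt z$.

**Step 2: Expanding the product of layers.** For $\|\zeta\|_*\le1$, we claim that
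$$
\int\zeta\,d(\rho_{j,n}-\gamma)=\int\zeta\,(H_n-H_j)\,d\gamma+O(\Lambda z^{5/8}), \tag{9}
$$
$$
\int\zeta\,d(\mu_n-\mu_0)=-\int\zeta\,\big((1+f)H_n+\nabla f\cdot U_n\big)\,d\gamma+O(\Lambda z^{5/8}), \tag{10}
$$
$$
\int f\,d\rho_n=-\sum_{\ell<n}\int h_\ell\,\nabla f\cdot U_\ell\,d\gamma+O(a\Delta_n+\Lambda z^{9/8}). \tag{11}
$$

Write $\approx$ for equality up to $O(\Lambda z^{5/8})$. By Lemmas A.1(a) and A.2(a,b),
$$
\int(\zeta\circ T_\ell^{-1}-\zeta)\,d\rho_{\ell+1,n}\approx\int(\zeta\circ T_\ell^{-1}-\zeta)\,d\gamma=\int\zeta\,d(\pi_\ell-\gamma)\approx\int\zeta h_\ell\,d\gamma.
$$
Summing over $j\le\ell<n$ gives (9).

For (10), use the same lemmas to replace first $\mu_\ell$ by $(1+f)\gamma$, and then $\gamma$ by $\pi_\ell$:
$$
\begin{aligned}
\int(\zeta\circ T_\ell-\zeta)\,d\mu_\ell&\approx\int(\zeta\circ T_\ell-\zeta)(1+f)\,d\pi_\ell\\
&=\int\zeta\,(1+f\circ T_\ell^{-1})\,d\gamma-\int\zeta\,(1+f)\,d\pi_\ell\\
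&\approx-\int\zeta\,\big(\nabla f\cdot v_\ell+(1+f)h_\ell\big)\,d\gamma.
\end{aligned}
$$
The last line uses Lemma A.2(a,c). Summing gives (10).

For (11), let $G_\ell=f\circ T_\ell^{-1}-f$. Since $\int f\,d\gamma=0$, we have $\int f\,d\rho_n=\sum_{\ell<n}\int G_\ell\,d\rho_{\ell+1,n}$. By Lemma A.2(a) and (7),
$$
\int G_\ell\,d\gamma=\int f\,d\pi_\ell=\int fh_\ell\,d\gamma+O(a\delta_\ell)=O(z^2+a\delta_\ell).
$$
Next apply Lemma A.2(c), and then (9) to the function $\nabla f\cdot v_\ell$:
$$
\int G_\ell\,d(\rho_{\ell+1,n}-\gamma)=-\int(\nabla f\cdot v_\ell)(H_n-H_{\ell+1})\,d\gamma+O(\Lambda z^{5/4}+\Lambda z^{9/8}).
$$
Sum over $\ell$ and exchange the two sums to obtain (11).

**Step 3: Likelihood controls activity.** By invertibility, $\mathrm{KL}(\mu_n\|\gamma)=\mathrm{KL}(\mu_0\|\rho_n)$. The decrement in Lemma 2.1 therefore gives $\Delta_n\le\int\log(\rho_n/\gamma)\,d\mu_0$. Use $\log y\le(y-1)-(\sqrt y-1)^2$ and $1+f\ge1/2$ to get
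$$
\mathcal E_n:=\Delta_n+\mathrm{Hel}^2(\rho_n,\gamma)\le2\int f\,d\rho_n. \tag{12}
$$
Let $X=\max_{n\le L}\mathbb E\,\mathcal E_n$, which is finite. Our goal is to prove $X\le CaX+\mathfrak n$.

**Step 4: Frequency estimates.** Put
$$
\alpha_\ell=\gamma h_\ell,\qquad\beta_\ell=\mathcal R\alpha_\ell,\qquad A_n=\sum_{\ell<n}\alpha_\ell,\qquad B_n=\sum_{\ell<n}\beta_\ell.
$$
Then $\gamma U_n=\nabla B_n+xB_n$ and $\mathrm{div}(\gamma U_n)=A_n$. Let $\Pi$ be the Fourier projection onto $|\xi|\ge k$, and let $\Pi'=1-\Pi$. A bar denotes conditional expectation given $\mathcal F_\ell$.

Let $w(\theta)$ be the probability that a Haar basis avoids $\mathcal C$, given that its first vector is $\theta$. Then $w=0$ on $\mathcal C$ and $\mathbb E_\theta(1-w)\le1/L$. By exchangeability of the basis vectors,
$$
\bar\delta_\ell=I_\ell\,d\,\mathbb E_\theta[w(\theta)\delta_{\ell,\theta}],\qquad\bar h_\ell(x)=I_\ell\,d\,\mathbb E_\theta[w(\theta)h_{\ell,\theta}(\theta\cdot x)].
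$$
Jensen's inequality gives $\|\bar h_\ell\|_\gamma^2\le4\bar\delta_\ell$. Lemma A.3(b,c) then bounds both $\|\bar\alpha_\ell\|^2_{H^{(d-1)/2}}$ and $\|\bar\beta_\ell\|^2_{H^{(d+3)/2}}$ by $C\bar\delta_\ell$. It also gives $\|\beta_\ell\|_{H^2}^2\le C\delta_\ell$. Consequently,
$$
\|\Pi\bar\alpha_\ell\|_{L^2}^2\le Ck^{1-d}\bar\delta_\ell,\qquad\|\Pi\bar\beta_\ell\|_{H^1}^2\le Ck^{-1-d}\bar\delta_\ell,\qquad\|\Pi\beta_\ell\|_{H^1}^2\le Ck^{-2}\delta_\ell. \tag{13}
$$

Next let $g_n=\mathrm{lin}(\rho_n)$, so that $\|g_n\|_\gamma^2\le4\mathcal E_n$. Put $r_n=A_n-\gamma g_n$. By Lemma A.3(a), by (9) with $\zeta=e^{-i\xi\cdot x}$, and by Plancherel's theorem, respectively,
$$
|\hat r_n(\xi)|\le\Lambda\sqrt z\,|\xi|,\qquad|\hat r_n(\xi)|\le\Lambda z^{5/8}(1+|\xi|),\qquad\|\hat r_n\|_{L^2}\le\Lambda\sqrt z.
$$
In the integral defining $\|r_n\|_\flat^2$, use these bounds on the ranges $s\le z^{1/8}$, $\ z^{1/8}\le s\le z^{-1/(8d)}$, and $s\ge z^{-1/(8d)}$, in that order. The contributions are at most $\Lambda z^{9/8}$, $\Lambda z^{9/8}$ and $\Lambda z^{1+1/(4d)}$. Thus
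$$
\|A_n-\gamma g_n\|_\flat^2\le\mathfrak n. \tag{14}
$$
We have $\|\Pi'r_n\|_{L^2}\le Ck\|r_n\|_\flat$. Lemma A.3(b) gives $\|\mathcal Rr_n\|_{H^1}\le C\|r_n\|_\flat$ and $\|\mathcal R(\gamma g_n)\|_{H^2}\le C\|g_n\|_\gamma$. Hence
$$
\|\Pi'A_n\|_{L^2}^2+k^2\|\Pi B_n\|_{H^1}^2\le C\mathcal E_n+\mathfrak n. \tag{15}
$$

**Step 5: Low-frequency drift is visible to the next layer.** We claim that, if $a_0$ is small enough,
$$
I_\ell\|B_\ell\|_{H^1}^2\le Ck^{d-3}\big(\bar\delta_\ell+\mathcal E_\ell/L\big)+\mathfrak n. \tag{16}
$$
Assume $I_\ell=1$, and put $Y=f\gamma U_\ell=f(\nabla B_\ell+xB_\ell)$. The decay of $f$ gives $\|Y\|_{L^1}+\|Y\|_{L^2}\le Ca\|B_\ell\|_{H^1}$. Using the $L^1$ bound for $s\le1$ and the $L^2$ bound for $s\ge1$,
$$
\|\mathrm{div}\,Y\|_\flat^2\le\mathbb E_\theta\int_0^\infty|\hat Y(s\theta)|^2(1+s)^{d-1}ds\le Ca^2\|B_\ell\|_{H^1}^2. \tag{17}
$$

The main term of (10) is the integral of $\zeta$ against $-Z$, where $Z=A_\ell+\mathrm{div}\,Y$. Fix $\theta\notin\mathcal C$. By (7) and Lemma A.1(b), $\|\mu_\ell^\theta-\mu_0^\theta-\gamma_1h_{\ell,\theta}\|_{L^1}\le\Lambda z$. Taking $\zeta=e^{-is\theta\cdot x}$ in (10), we find for $0\le s\le k$ that
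$$
\big|\hat Z(s\theta)+\widehat{\gamma_1h_{\ell,\theta}}(s)\big|\le\Lambda\min(z^{5/8},\,s\sqrt z).
$$
The second bound in the minimum follows from Lemma A.3(a) and $\|Y\|_{L^1}\le\|U_\ell\|_\gamma$.

Since $d\ge3$, we have $s^{-2}(1+s)^{d-1}\le Ck^{d-3}(1+s^{-2})$ on $(0,k]$. Apply Lemma A.3(a) to $h_{\ell,\theta}$, and split the error integral at $s=z^{1/8}$. This gives
$$
\int_0^k|\hat Z(s\theta)|^2\frac{(1+s)^{d-1}}{s^2}ds\le Ck^{d-3}\delta_{\ell,\theta}+\mathfrak n. \tag{18}
$$

Now divide the integral defining $\|A_\ell\|_\flat^2$ into three parts.

- *The range $s\le k$, with weight $w(\theta)$.* By (17) and (18), this part is at most $Ck^{d-3}\bar\delta_\ell+Ca^2\|B_\ell\|_{H^1}^2+\mathfrak n$.
- *The range $s\le k$, with weight $1-w(\theta)$.* By (14) and Lemma A.3(a) applied to $g_\ell$, it is at most $Ck^{d-3}\mathcal E_\ell/L+\mathfrak n$.
- *The range $s>k$.* By (14) and Plancherel's theorem, it is at most $Ck^{-2}\mathcal E_\ell+\mathfrak n$. Here $k^{-2}\le k^{d-3}/L$.

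Finally, $\|B_\ell\|_{H^1}\le C\|A_\ell\|_\flat<\infty$ by Lemma A.3(b). For small $a_0$, the term $Ca^2\|B_\ell\|^2_{H^1}$ can be absorbed into the left side. This proves (16).

**Step 6: The feedback has small gain.** Let $q=\nabla f/\gamma$, and define
$$
b(\alpha,\beta)=\int\alpha\,\big(q\cdot\nabla\beta+(q\cdot x)\beta\big)\,dx.
$$
The sum in (11) equals $\sum_{\ell<n}b(\alpha_\ell,B_\ell)$. Explicitly,
$$
q(x)=(2\pi)^{d/2}a\,\big(\omega u\cos(\omega u\cdot x)-4x\sin(\omega u\cdot x)\big)\,e^{-3|x|^2/2}.
$$
Since $\omega=4k$, it follows that
$$
|b(\alpha,\beta)|\le Cak\,\|\alpha\|_{L^2}\|\beta\|_{H^1}. \tag{19}
$$
Decompose each term as
$$
b(\alpha_\ell,B_\ell)=b(\Pi'\alpha_\ell,\Pi'B_\ell)+b(\Pi\alpha_\ell,B_\ell)+b(\Pi'\alpha_\ell,\Pi B_\ell).
$$
We will use $\sum_{\ell<L}\mathbb E\bar\delta_\ell=\mathbb E\Delta_L\le X$ and $\sum_{\ell<L}\mathbb E\mathcal E_\ell\le LX$.

*First term.* Products of two low-frequency factors have spectrum in $|\xi|\le\omega/2$. On this ball, the transforms of $q$ and $q\cdot x$ are at most $Ce^{-c\omega^2}$. The sum of these terms is thus at most $\Lambda e^{-c\omega^2}$ in absolute value, which is at most $\mathfrak n$ for large $L$.

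*Second term.* Since $B_\ell$ is $\mathcal F_\ell$-measurable, we may replace $\alpha_\ell$ by $\bar\alpha_\ell$ under the expectation. The latter vanishes when $I_\ell=0$. By (13), (16), (19) and Cauchy–Schwarz,
$$
\Big|\mathbb E\sum_{\ell<n}b(\Pi\alpha_\ell,B_\ell)\Big|\le Cak\,(k^{1-d}X)^{1/2}(k^{d-3}X+\mathfrak n)^{1/2}\le CaX+\mathfrak n.
$$

*Third term.* Summation by parts gives
$$
\sum_{\ell<n}b(\Pi'\alpha_\ell,\Pi B_\ell)=b(\Pi'A_n,\Pi B_n)-\sum_{\ell<n}b(\Pi'\alpha_\ell,\Pi\beta_\ell)-\sum_{\ell<n}b(\Pi'A_\ell,\Pi\beta_\ell).
$$
By (15) and (19), the boundary term is at most $Ca\mathcal E_n+\mathfrak n$ in absolute value. By (13) and (19), the first sum on the right is at most $Ca\Delta_n$ in absolute value. In the last sum, $A_\ell$ is $\mathcal F_\ell$-measurable, so we may replace $\beta_\ell$ by $\bar\beta_\ell$ under the expectation. Then (13), (15) and $L\le k^{d-1}$ give
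$$
\Big|\mathbb E\sum_{\ell<n}b(\Pi'A_\ell,\Pi\beta_\ell)\Big|\le Cak\,(LX+\mathfrak n)^{1/2}(k^{-1-d}X)^{1/2}\le CaX+\mathfrak n.
$$

Substituting these bounds into (11) and (12), and maximizing over $n$, gives $X\le C_*aX+\mathfrak n$ with $C_*=C_*(d)$.

**Step 7: Removing the stopping rule.** Take $a_0\le1/(2C_*)$, small enough also for Step 5. Then
$$
X\le CL^Cz^{1+1/(4d)},
$$
where $C$ does not depend on $M$. Choose $M=M(d,m)$ so large that, for large $L$, we have both $X\le z/20$ and $C\omega\sqrt{Lz}\le L^{-m}$.

By Markov's inequality, $\mathbb P(\Delta_L>z)\le1/20$. The probability that one of the first $L$ bases meets $\mathcal C$ is also at most $1/20$. Outside these two events all $L$ layers are active, so the stopped network coincides with (1). The bound (8) completes the proof. ∎

### B.4 Proof of Corollary 3.2 (Depth Lower Bound)

On the event of Theorem 3.1, every $\ell\le L$ satisfies
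$$
\int f\,d(\mu_\ell-\gamma)\ge\|f\|_\gamma^2-2aL^{-m}\ge ca^2-2aL^{-m}.
$$
Also, $|f|\le a$ and $\mathrm{Lip}(f)\le Ca\omega$. Therefore, whenever $a\ge CL^{-m}$,
$$
W_1(\mu_\ell,\gamma)\ge ca/\omega,\qquad\|\mu_\ell-\gamma\|_{L^1}\ge ca.
$$
Take $m=1$ and $a=a_0$. Together with Pinsker's inequality, this proves the first claim. The choice $L=\lfloor c'(\varepsilon\sqrt{\log(1/\varepsilon)})^{1-d}\rfloor$, with $c'=c'(d)$ small, gives the lower bound in (2).

For the last claim, take $m=s+1$ and $a=a_0\omega^{-s}$. Then $\|f\|_{C^s}\le C_{d,s}$, and $\omega\le L$ ensures that $a\ge CL^{-m}$ for large $L$. ∎
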